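# HOW MANY CONES DOES EXACT ADVERSARIAL TRAINING OVER TWO $\ell_1$ OR $\ell_\infty$ WASSERSTEIN BALLS NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial logistic regression can be made distributionally robust over the intersection of two Wasserstein balls, centered at $N$ real and $\widehat N$ synthetic samples with $n$ features. This model has been solved through a static relaxation. We show that the relaxation never improves on the better single ball by more than a factor of two. For the $\ell_1$ and $\ell_\infty$ transport costs this factor is sharp, while the exact model can gain an unbounded factor. For these two costs we determine the price of exactness. We give exact reformulations with $O(nN\widehat N)$ exponential cones for $\ell_\infty$ and $O(2^nN\widehat N)$ for $\ell_1$. Both counts are optimal up to absolute constants when $n\ge10$ and the sample sizes are multiples of four. The lower bounds are unconditional. They apply to every formulation that represents the worst-case loss exactly on all instances using exponential cones, three-dimensional power cones, and a semidefinite block whose order is any function of $(n,N,\widehat N)$.

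## 1 INTRODUCTION

Synthetic data is now a common ingredient of adversarial training (Gowal et al., 2021). Anonymous (n.d.), later published as Selvi et al. (2025), uses it to shrink a Wasserstein ambiguity set: the true distribution must be close to both the real and the synthetic sample. With one ball, adversarial logistic regression is exactly a conic program with $4N$ exponential cones. With two balls, that work obtains a semi-infinite program and replaces it by a conservative *static relaxation* with $O(nN\widehat N)$ variables.

This leaves a question: *How much does the relaxation give up, and how large must a formulation be to give up nothing?* Our contributions are as follows (see also Table 1).

- The value of the static relaxation is always at least half that of the better single ball. For the $\ell_1$ and $\ell_\infty$ costs the constant is sharp, and the exact model obeys no such bound (Section 3).
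- For the $\ell_\infty$ cost there is an exact reformulation with the same order of variables as the relaxation. For the $\ell_1$ cost there is one of exponential size (Section 4).
- Our main result is that both reformulations use the optimal number of cones in $n$, $N$ and $\widehat N$ simultaneously, among formulations whose size depends only on these three numbers (Section 5). In particular, order $N\widehat N$ cones are needed already in dimension ten.

| Model | Exact | Cones that suffice | Cones that are necessary |
|---|---|---|---|
| One ball (known) | yes | $4N$ | |
| Two balls, static relaxation (known) | no | $4N\widehat N$ | |
| Two balls, $\ell_\infty$ cost | yes | $8nN\widehat N$ | $(n-8)N\widehat N/16$ |
| Two balls, $\ell_1$ cost | yes | $2^{n+2}N\widehat N$ | $2^{n-14}N\widehat N$ |

Table 1: *Numbers of exponential cones. The last column is a worst case over instances, under the conditions of Theorem 3.*

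## 2 Problem setting and preliminaries

Let $\mathrm{sp}(z)=\log(1+e^z)$ and $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. Then
$$\mathrm{sp}(z)=\max_{\theta\in[0,1]}\{\theta z+H(\theta)\}.\tag{1}$$
Under $\ell_p$ attacks of strength $\alpha\ge0$, the logistic loss of $\beta\in\mathbb R^n$ at $\xi=(x,y)\in\mathbb R^n\times\{\pm1\}$ is
$$\ell^\alpha_\beta(\xi)=\mathrm{sp}(-y\beta^\top x+\alpha\|\beta\|_{p^\star}).$$
We take $p\ge1$ rational or infinite. The type-1 Wasserstein distance $\mathrm W$ uses the metric $d(\xi,\xi')=\|x-x'\|_q+\kappa\mathbb 1[y\ne y']$, where $q\in[1,\infty]$. Its closed balls are written $\mathfrak B_\varepsilon(\cdot)$.

**Definition 1.** *An* instance *consists of real samples $\xi^i=(x^i,y^i)$, $i\in[N]$, synthetic samples $\widehat\xi^j=(\widehat x^j,\widehat y^j)$, $j\in[\widehat N]$, and numbers $\kappa,\varepsilon,\widehat\varepsilon>0$. Samples may repeat. We require $\varepsilon+\widehat\varepsilon>\mathrm W(\mathbb P_N,\widehat{\mathbb P}_{\widehat N})$, where $\mathbb P_N$ and $\widehat{\mathbb P}_{\widehat N}$ are the empirical distributions.*

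**Training over two balls** The problem of interest is
$$\underset{\beta\in\mathbb R^n}{\text{minimize}}\quad F(\beta):=\sup_{\mathbb Q\in\mathfrak B_\varepsilon(\mathbb P_N)\cap\mathfrak B_{\widehat\varepsilon}(\widehat{\mathbb P}_{\widehat N})}\mathbb E_{\mathbb Q}[\ell^\alpha_\beta(\xi)].\tag{Synth}$$
Its dual is standard (Awasthi et al., 2022; Rychener et al., 2024).

**Lemma 1.** *$F(\beta)$ is the minimum of*
$$\varepsilon\lambda+\widehat\varepsilon\widehat\lambda+\frac1N\sum_is_i+\frac1{\widehat N}\sum_j\widehat s_j\tag{2}$$
*over $\lambda,\widehat\lambda\ge0$, $s\in\mathbb R^N$ and $\widehat s\in\mathbb R^{\widehat N}$, subject to*
$$\mathrm{sp}(u+\omega^\top x)\le t+\lambda\|x-a\|_q+\widehat\lambda\|x-\widehat a\|_q\quad\forall x\in\mathbb R^n\tag{3}$$
*for every $i\in[N]$, $j\in[\widehat N]$ and $l\in\{\pm1\}$. Here $a=x^i$, $\widehat a=\widehat x^j$, $\omega=-l\beta$, $u=\alpha\|\beta\|_{p^\star}$ and*
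$$t=s_i+\widehat s_j+\kappa\lambda\mathbb 1[l\ne y^i]+\kappa\widehat\lambda\mathbb 1[l\ne\widehat y^j].$$

**The static relaxation** Selvi et al. (2025, Theorem 1) require $s,\widehat s\ge0$. They replace each constraint (3) by the following system, with a new variable $z\in\mathbb R^n$:
$$\mathrm{sp}\big(u+\omega^\top a+z^\top(\widehat a-a)\big)\le t,\qquad\|\omega-z\|_{q^\star}\le\lambda,\qquad\|z\|_{q^\star}\le\widehat\lambda.\tag{ProxSynth}$$

**Exact reformulations** A *small cone* is the exponential cone or a three-dimensional power cone with any exponent.

**Definition 2.** *An instance has an $(R,m)$-reformulation if $\{(\beta,v):F(\beta)\le v\}$ is the projection of a set defined by affine equations in free variables, one positive semidefinite matrix of order $R$, and $m$ vectors that each lie in a small cone.*

Linear inequalities and second-order cone constraints fit into the semidefinite block. The coefficients may depend on the instance in any way.

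## 3 What the Static Relaxation Gives Up

Let $V_{\rm exact}$ and $V_{\rm static}$ be the optimal values of Synth and of its static relaxation. Let $V_{\rm one}$ be the smaller of the two optimal values obtained by keeping only one ball.

**Theorem 1.** *(i) Every instance satisfies $V_{\rm static}\ge\frac12V_{\rm one}$.*

*(ii) Let $q\in\{1,\infty\}$, $n=2$ and $\alpha=0$. Along one sequence of instances, $V_{\rm static}/V_{\rm one}\to\frac12$. Along another, $V_{\rm exact}/V_{\rm one}\to0$.*

**The role of the signs** The proof of (i) uses only (3) and the nonnegativity of the last two terms of (2), taken together. Anonymous (n.d., Lemma 4) imposes $s,\widehat s\ge0$ already in the semi-infinite program. By (ii), that restriction can change the optimal value.

Removing the sign restriction from ProxSynth is not enough, because its constraints force $s_i+\widehat s_j\ge0$ whenever $y^i=\widehat y^j$. So (i) persists when the two samples have equal label proportions.

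## 4 Removing the Conservatism Exactly

Define the *metric segment*
$$[a,\widehat a]=\{x:\|x-a\|_q+\|x-\widehat a\|_q=\|a-\widehat a\|_q\}.$$

**Lemma 2.** *Let $q\in\{1,\infty\}$ and $\lambda,\widehat\lambda\ge0$. Then (3) holds if and only if $\|\omega\|_{q^\star}\le\lambda+\widehat\lambda$ and the inequality in (3) holds on $[a,\widehat a]$.*

For $q=1$ the segment is the box with opposite corners $a$ and $\widehat a$. For $q=\infty$, let $D=\|a-\widehat a\|_\infty$. The segment is then the union, over $r\in[0,D]$, of the boxes with limits
$$\underline x_k(r)=\max\{a_k-r,\ \widehat a_k-D+r\},\qquad\overline x_k(r)=\min\{a_k+r,\ \widehat a_k+D-r\}.$$

**Theorem 2.** *In Lemma 1, constraint (3) can be replaced by $\|\beta\|_{q^\star}\le\lambda+\widehat\lambda$ together with the following.*

*(i) For $q=\infty$: the inequalities*
$$\mathrm{sp}\Big(u+\sum_k\max\{\omega_k\underline x_k(r),\omega_k\overline x_k(r)\}\Big)\le t+\lambda r+\widehat\lambda(D-r)\tag{4}$$
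*at the radii $r=(D\pm|a_k-\widehat a_k|)/2$, $k\in[n]$. This gives an exact reformulation with at most $8nN\widehat N$ exponential cones. For fixed $p$, it has $O(nN\widehat N)$ variables and constraints.*

*(ii) For $q=1$: the inequality in (3) at the vertices of $[a,\widehat a]$. This gives an exact reformulation with at most $2^{n+2}N\widehat N$ exponential cones.*

## 5 The Price of Exactness

Auxiliary variables often compress a long list of constraints. Our main result shows that here they cannot, even with a semidefinite block of any prescribed order.

**Theorem 3.** *Fix $q\in\{1,\infty\}$, $p$ and $\alpha\ge0$. Fix $n\ge10$, multiples $N,\widehat N$ of four, and any integer $R\ge1$. If every instance with these parameters has an $(R,m)$-reformulation, then*
$$m\ge\frac{(n-8)N\widehat N}{16}\quad\text{for }q=\infty,\qquad\qquad m\ge2^{n-14}N\widehat N\quad\text{for }q=1.$$

**Why cones cannot be shared** The entropy $H$ is not semialgebraic, so a small cone must supply part of the curvature of each logistic constraint. Once a point of contact on one constraint is fixed, a three-dimensional cone has only one tangent there.

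We place the data on widely separated scales. This makes any two constraints nearly tight together, and lets the contact point on the second move while the first stays fixed. One tangent cannot follow that motion, so each constraint needs its own cone. Appendix B makes this precise.

**Scope** The hard instance depends on $R$, and $\kappa$ is part of the instance. The proof gives no bound on the magnitudes of its data. Theorem 3 therefore does not exclude formulations whose size grows with the bit length of the data. It also makes no claim about approximations, other cones, or the running time of algorithms.

## 6 Related work

Rychener et al. (2024) derive exact reformulations over intersections of Wasserstein balls for piecewise concave losses; see also Wang et al. (2024). They remark that the logistic loss has no finite convex reformulation in this setting. Theorem 2 shows that the $\ell_1$ and $\ell_\infty$ costs are exceptions. Awasthi et al. (2022) give an additive approximation for a closely related logistic model, and Şen et al. (2026) develop decision rule approximations for general intersections. Selvi et al. (2025, Proposition 2) state an NP-hardness result for an adjustable robust form of Synth, which we do not use. The enumeration in Theorem 2(ii) resembles the treatment of categorical features by Selvi et al. (2022).

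Our lower bound starts from the factorization method of Yannakakis (1991) and Gouveia et al. (2013). Fawzi (2019), Averkov (2019) and Saunderson (2020) use neighborliness to rule out products of low-complexity cones. Saunderson's theorem covers exponential cones, but a semidefinite block of large order defeats that obstruction. Transcendence enters lower bounds for polygons in Fiorini et al. (2012), and infinitesimal arguments enter Scheiderer (2018). We use approximate tightness across scales together with transcendence to count small cones in the presence of a large semidefinite block.

## 7 Conclusion

The static relaxation can at best halve the bound given by the better single ball. Under the $\ell_\infty$ cost, the full benefit of the second ball is available with the same order of variables. Under the $\ell_1$ cost, a conic formulation in the sense of Definition 2 that is exact for all data must have size exponential in the dimension. We have not treated exact formulations for $1<q<\infty$.

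## REFERENCES

Anonymous. Can synthetic data reduce conservatism of distributionally robust adversarial training? Manuscript, n.d.

G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.

P. Awasthi, C. Jung, and J. Morgenstern. Distributionally robust data join. arXiv:2202.05797, 2022.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153, 2015. Theorem numbering follows arXiv:1305.3268.

H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175, 2019.

S. Fiorini, T. Rothvoß, and H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.*, 48, 2012.

J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

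S. Gowal, S.-A. Rebuffi, O. Wiles, F. Stimberg, D. A. Calian, and T. A. Mann. Improving robustness using generated data. *NeurIPS*, 2021.

Y. Rychener, A. Esteban-Pérez, J. M. Morales, and D. Kuhn. Wasserstein distributionally robust optimization with heterogeneous data sources. arXiv:2407.13582, 2024.

J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30, 2020.

C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2, 2018.

A. Selvi, M. R. Belbasi, M. Haugh, and W. Wiesemann. Wasserstein logistic regression with mixed features. *NeurIPS*, 2022.

A. Selvi, E. Kreačić, M. Ghassemi, V. K. Potluru, T. Balch, and M. Veloso. Distributionally and adversarially robust logistic regression via intersecting Wasserstein balls. *UAI*, 2025. arXiv:2407.13625.

B. Şen, A. Selvi, J. Pauphilet, and D. Kuhn. Efficient data fusion in distributionally robust optimization. arXiv:2611.34495, 2026.

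L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

T. Wang, N. Chen, and C. Wang. Contextual optimization under covariate shift: A robust approach by intersecting Wasserstein balls. arXiv:2406.02426, 2024.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43, 1991.

# Supplementary Materials

## A Notation and tools

Unmarked norms are $\ell_q$ norms, and $g_+=\max\{g,0\}$. The inverse of $\mathrm{sp}$ is $f(w)=\log(e^w-1)$. It is increasing and concave, and $f'(w)=1/(1-e^{-w})<4$ for $w\ge1/3$.

A *kernel* is a real function of a row index and a column index. An *$(R,m)$-factorization* writes it as $\langle A(\text{row}),B(\text{column})\rangle$. Here $A$ takes values in a product of $\mathbb S^R_+$ and $m$ small cones, and $B$ takes values in the dual cone. A kernel with an $(R,0)$-factorization has *psd rank* at most $R$.

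**Limits of psd factorizations** A finite matrix with entries in $[0,C]$ and psd rank at most $R$ has a factorization of order $R$ whose factors have operator norm at most $\sqrt{RC}$ (Briët et al., 2015, Theorem 6). It follows that a pointwise limit of uniformly bounded kernels of psd rank at most $R$ has psd rank at most $R$. Indeed, passing to subsequences gives bounded factors for each finite submatrix of the limit. Tychonoff's theorem then gives factors for the whole kernel.

**Definability** "Definable" means first-order definable, with parameters, in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998):

- A definable family of nonempty sets has a definable selection.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- For each $k$, finitely many definable functions are $C^k$ and of constant sign on the cells of a finite cell decomposition.

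## B Discussion on the lower bound

The first step is the factorization theorem of Gouveia et al. (2013), in the form we need.

**Lemma 3.** *Suppose an instance has an $(R,m)$-reformulation. Take any family of points in the epigraph of $F$, and any family of affine functions that are nonnegative on that epigraph. The kernel of their values has an $(R+2m+1,m)$-factorization.*

**A multiscale kernel** Let $\Sigma$ be a product of $L$ finite nonempty sets of nonnegative integers. Let $I=[1/3,2/3]$, and let $\rho>0$ be small. Rows are triples $(\sigma,\mu,\vartheta)\in\Sigma\times[m+1]\times I$, and columns are pairs $(\sigma',\theta)\in\Sigma\times I$.

For a given row, put
$$w_0=-\log(1-\vartheta),\qquad c=\mu^2\big(\sqrt\rho-f''(w_0)/2\big)>0,\qquad\delta_l=\rho^l(\sigma'_l-\sigma_l).$$
Define
$$w(\sigma')=w_0+\mu\sum_l\delta_l,\qquad z(\sigma')=f(w_0)+\sum_l\big(\mu f'(w_0)\delta_l-c\delta_l^2\big),$$
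$$M_\rho(\sigma,\mu,\vartheta;\sigma',\theta)=w(\sigma')-\theta z(\sigma')-H(\theta).$$

Suppose $\sigma'\ne\sigma$, and let $\Delta=\sum_l\delta_l$. The first nonzero $\delta_l$ dominates the sum. Hence $0\ne\Delta=O(\rho)$ and $\sum_l\delta_l^2=\Delta^2(1+O(\rho))$. Taylor's theorem gives
$$f(w(\sigma'))-z(\sigma')=\mu^2\Delta^2\big(\sqrt\rho+O(\rho)\big).\tag{5}$$
So for small $\rho$ we have $\mathrm{sp}(z(\sigma'))\le w(\sigma')$ for all $\sigma'$, and $M_\rho\ge0$ by (1).

The maximizer in (1) at $z=f(w)$ is $\theta=1-e^{-w}$. The kernel therefore has three properties.

- **(K1)** As $\rho\downarrow0$, it converges uniformly to $M_0(\vartheta,\theta)=w_0-\theta f(w_0)-H(\theta)$, which vanishes at $\theta=\vartheta$.
- **(K2)** $M_\rho(\sigma,\mu,\vartheta;\sigma,\vartheta)=0$.
- **(K3)** Let $\sigma'\ne\sigma$, let $\vartheta$ be interior to $I$, and put $\theta_\mu=1-(1-\vartheta)e^{-\mu\Delta}$. Then $M_\rho(\sigma,\mu,\vartheta;\sigma',\theta_\mu)=o(\Delta^2)$.

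**Proposition 1.** *Fix $R$ and $m$. If $M_\rho+\eta$ has an $(R,m)$-factorization for all small $\rho>0$ and all $\eta>0$, then $m\ge|\Sigma|$.*

**Recovering the dual variables** The epigraph of $F$ does not display the dual variables of Lemma 1. The next lemma exposes individual dual constraints, at the cost of three features.

Let $N_0=N/4$ and $\widehat N_0=\widehat N/4$. Take points $a_0,\dots,a_{N_0}$ and $\widehat a_0,\dots,\widehat a_{\widehat N_0}$ in $\mathbb R^{n-3}$, and write $d_{ij}=\|a_i-\widehat a_j\|$. For $\zeta=(\omega,u,\lambda,\widehat\lambda)$ and $\theta\in[0,1]$, set
$$S(\zeta;i,j,x,\theta)=\widehat\lambda(d_{00}-d_{i0}-d_{0j})+\lambda\|x-a_i\|+\widehat\lambda\|x-\widehat a_j\|-\theta(u+\omega^\top x)-H(\theta).$$

**Lemma 4.** *Assume the hypothesis of Theorem 3, and let $\eta>0$. Let $Z$ be a compact set of vectors $\zeta$ such that $\lambda>\widehat\lambda>0$, $\|\omega\|_{q^\star}<\lambda+\widehat\lambda$, and $S(\zeta;i,j,x,\theta)\ge-\eta$ for all $i,j\ge0$ and all $x,\theta$. Let $X$ be a bounded set of tuples $(i,j,x,\theta)$ with $i,j\ge1$. Then $S+2N\widehat N\eta$ has an $(R+2m+1,m)$-factorization on $Z\times X$.*

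**Proposition 2.** *Let $\Sigma=[N_0]\times[\widehat N_0]\times\{0,1\}^{n-10}$ if $q=1$, and $\Sigma=[N_0]\times[\widehat N_0]\times[n-8]$ if $q=\infty$. For all small $\rho>0$ and all $\eta>0$, the points and the sets $Z,X$ of Lemma 4 can be chosen so that $S$ on $Z\times X$ is $M_\rho$.*

## C PROOFS

### C.1 Proof of Lemma 1

By gluing couplings, $F(\beta)$ is the supremum of $\mathbb E\,\ell^\alpha_\beta(\xi)$ over joint laws of $(i,j,\xi)$ such that $i$ and $j$ are uniform, $\mathbb E\,d(\xi,\xi^i)\le\varepsilon$ and $\mathbb E\,d(\xi,\widehat\xi^j)\le\widehat\varepsilon$. The value is finite because the loss grows linearly.

Both budgets can be met strictly. To see this, couple $i$ and $j$ optimally, and take $\xi=\widehat\xi^j$ with probability $\varepsilon/(\varepsilon+\widehat\varepsilon)$ and $\xi=\xi^i$ otherwise. Lagrange duality therefore holds, with attained multipliers $\lambda,\widehat\lambda\ge0$.

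For fixed multipliers, maximize over $\xi$ separately for each pair $(i,j)$. What remains is a finite transportation problem. Its dual has the free variables $s,\widehat s$ and the constraints (3). □

### C.2 Proof of Theorem 1

**Part (i).** Take a feasible solution of the static relaxation, with value $V$. It satisfies (3), because $\mathrm{sp}$ is increasing and 1-Lipschitz and
$$\omega^\top x=\omega^\top a+z^\top(\widehat a-a)+(\omega-z)^\top(x-a)+z^\top(x-\widehat a).$$
Integrating (3) against glued optimal couplings gives, for every $\mathbb Q$ with a finite first moment,
$$\mathbb E_{\mathbb Q}\ell^\alpha_\beta\le V+\lambda\big(\mathrm W(\mathbb Q,\mathbb P_N)-\varepsilon\big)+\widehat\lambda\big(\mathrm W(\mathbb Q,\widehat{\mathbb P}_{\widehat N})-\widehat\varepsilon\big).$$
On the real ball, $\mathrm W(\mathbb Q,\widehat{\mathbb P}_{\widehat N})\le2\varepsilon+\widehat\varepsilon$, so the right side is at most $V+2\varepsilon\widehat\lambda$. On the synthetic ball it is at most $V+2\widehat\varepsilon\lambda$. Hence
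$$V_{\rm one}\le V+2\min\{\varepsilon\widehat\lambda,\widehat\varepsilon\lambda\}\le V+2\sqrt{\varepsilon\lambda\cdot\widehat\varepsilon\widehat\lambda}\le V+\varepsilon\lambda+\widehat\varepsilon\widehat\lambda\le2V.$$

**Part (ii).** The $\ell_1$ and $\ell_\infty$ planes are linearly isometric, so take $q=1$. Let $N=\widehat N$ be odd and large. Put $h=\sqrt N$, $\kappa=2$ and $\varepsilon=\widehat\varepsilon=(h+1)/N$.

All labels are $-1$. Both samples contain $(N-1)/2$ *bulk* points at each of $(-1,\pm2h)$. The last real point is $(e,h)$ and the last synthetic point is $(e,-h)$, where $e\in\{h,-1\}$. The two empirical distributions are within distance $2h/N<2\varepsilon$.

The worst-case loss over one ball is at least the empirical loss plus $\varepsilon\|\beta\|_\infty$ (Anonymous, n.d., Corollary 1). Put $g=\beta_1-2h|\beta_2|$. One bulk group, of mass at least $1/4$, has loss $\mathrm{sp}(-g)$. Also $\|\beta\|_\infty\ge g_+$, and if $e=h$ the last point has loss at least $hg_+$. As $x\downarrow0$,
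$$\inf_g\{\mathrm{sp}(-g)/4+xg_+\}=(1+o(1))\,x\log(1/x).$$
Thus $V_{\rm one}\ge(2-o(1))\varepsilon\log(1/\varepsilon)$ if $e=h$, and $V_{\rm one}\ge(1-o(1))\varepsilon\log(1/\varepsilon)$ if $e=-1$.

*The case $e=h$.* Take $b=\log(1/\varepsilon)$, $\beta=(b,0)$ and $\lambda=\widehat\lambda=b/2$.

For $l=-1$, one of the choices $z=(b/2,\pm b/2)$ makes the argument of $\mathrm{sp}$ in ProxSynth equal to $\frac b2(a_1+\widehat a_1-|a_2-\widehat a_2|)$. This is at most $-b$ for two bulk points, and at most $0$ for every pair. Set $s_i=\mathrm{sp}(-b)$ and $\widehat s_j=0$ on the bulk, and set both to $\log2$ on the last points.

For $l=1$, the choice $z=\omega/2$ is feasible because $\mathrm{sp}(b)\le2b$. So $V_{\rm static}\le\varepsilon b+\varepsilon+2/N$. Together with (i), this gives the limit $1/2$.

*The case $e=-1$.* The two functions $|x_1+1|+2\cdot\mathbb 1[y=1]\mp x_2$ are 1-Lipschitz. Test the first against the real ball and the second against the synthetic ball, and add. Every $\mathbb Q$ in the intersection then satisfies
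$$\mathbb E_{\mathbb Q}\big[|x_1+1|+2\cdot\mathbb 1[y=1]\big]\le1/N.$$
At $\beta=(\log N,0)$ the loss is at most $1/N+(|x_1+1|+\mathbb 1[y=1])\log N$. Hence $V_{\rm exact}\le(1+\log N)/N=o(V_{\rm one})$. □

### C.3 Proof of Lemma 2

For necessity of the norm bound, send $x$ to infinity in a direction that attains $\|\omega\|_{q^\star}$.

For sufficiency, fix $x$. Put $r=\|x-a\|$, $\widehat r=\|x-\widehat a\|$ and $e=(r+\widehat r-\|a-\widehat a\|)/2$. There is a point $x'$ within distances $e$, $r-e$ and $\widehat r-e$ of $x$, $a$ and $\widehat a$, respectively. For $q=1$, take the coordinatewise median. For $q=\infty$, the three balls are pairwise intersecting boxes, so they share a point.

This $x'$ lies in $[a,\widehat a]$. Moving from $x'$ to $x$ raises the left side of (3) by at most $e\|\omega\|_{q^\star}$, and raises the right side by $e(\lambda+\widehat\lambda)$. □

### C.4 Proof of Theorem 2

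Apply Lemma 2. For $q=1$, both distances are affine on the box $[a,\widehat a]$. The left side of (3) is convex, so the vertices suffice.

For $q=\infty$, maximizing over each box gives (4) for all $r\in[0,D]$. The listed radii include $0$, $D$ and all breakpoints of $\underline x_k$ and $\overline x_k$. Between consecutive listed radii the left side of (4) is convex in $r$ and the right side is affine. So the listed radii suffice. Each maximum in (4) equals $\omega_k(\overline x_k+\underline x_k)/2+|\beta_k|(\overline x_k-\underline x_k)/2$, so $n$ shared variables bounding the $|\beta_k|$ make all arguments linear.

Finally, $\mathrm{sp}(z)\le w$ means $e^{-w}+e^{z-w}\le1$, which takes two exponential cones. The constraint $u\ge\alpha\|\beta\|_{p^\star}$ has a second-order cone representation of size $O(n)$ for fixed $p$. □

### C.5 Proof of Lemma 3

Replace the product cone by its smallest face containing the conic parts of all feasible points. Some feasible point then has its conic part in the relative interior of that face. By conic duality, each valid affine function equals, on the feasible set, a nonnegative constant plus the pairing of the conic part with an element of the dual of the face.

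The face is a product of faces. A face of $\mathbb S^R_+$ is a semidefinite cone of order at most $R$. A proper face of a small cone is isomorphic to an orthant of dimension at most two. Absorb these orthants and the constant into the semidefinite block. □

### C.6 Proof of Proposition 1

**Step 1: a definable decomposition.** Write $M_\rho+\eta=\langle v,v'\rangle$. Here $v=(1,(w(\sigma'),z(\sigma'))_{\sigma'\in\Sigma})$ depends definably on $\rho$ and the row, and $v'$ depends definably on $\eta$ and the column.

A factorization through a cone $\mathcal K$ exists if and only if some linear subspace $E$ has the following two properties:

- for every row there is $A\in\mathcal K$ with $(v,A)\in E$;
- for every column there is $B\in\mathcal K^*$ with $(-v',B)\in E^\perp$.

For necessity, let $E$ be the span of the pairs $(v,A)$. Sufficiency is orthogonality.

This condition is first-order in the orthogonal projector onto $E$ and in the types and exponents of the small cones. We may therefore choose these data, and then the factors, definably in $\rho$, $\eta$ and the row or column.

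Each of the $m+1$ cones contributes a term between $0$ and $M_\rho+\eta$. Letting $\eta\downarrow0$ gives
$$M_\rho=T_{0,\rho}+T_{1,\rho}+\dots+T_{m,\rho}.$$
All terms are nonnegative, uniformly bounded and definable. By Appendix A, $T_{0,\rho}$ has psd rank at most $R$. Every other term has rank at most three, since vanishing of minors passes to limits.

For $k\ge1$, choose rows of $T_{k,\rho}$ that form a basis of its row space and whose determinant is at least half the supremum in absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-2,2]$. Rows with this last property, and the coefficients, can be selected definably. Thus
$$T_{k,\rho}(\sigma,\mu,\vartheta;\sigma',\theta)=\big\langle A^{\sigma,\mu}_{k,\rho}(\vartheta),B^{\sigma'}_{k,\rho}(\theta)\big\rangle$$
with bounded definable factors in $\mathbb R^3$.

**Step 2: convergence with two derivatives.** Let $g(\rho,\theta)$ be a coordinate of one of these factors. By cell decomposition, after shrinking $I$ and the range of $\rho$, the functions $g$, $\partial_\theta g$ and $\partial^2_\theta g$ are continuous and monotone in $\rho$.

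Their arctangents have definable limits as $\rho\downarrow0$, and these limits are continuous on a smaller compact interval. By Dini's theorem, the convergence is uniform there.

Since $g$ is bounded, the mean value theorem prevents $\partial_\theta g$ from tending uniformly to $\pm\infty$ on an interval. So $\partial_\theta g$ has a finite uniform limit on some subinterval. The same argument then applies to $\partial_\theta^2g$.

There are finitely many coordinates. Hence all factors converge in $C^2$ on one open interval $J\subset I$. Denote the limits by $A^{\sigma,\mu}_k$ and $B^{\sigma'}_k$. The limit of $T_{0,\rho}$ again has psd rank at most $R$.

**Step 3: every $\sigma$ needs a small cone.** Take any $A=A_k^{\sigma,\mu}$ and $B=B_k^{\sigma'}$. The function $\langle A(\vartheta),B(\theta)\rangle$ is nonnegative, and by (K1) it vanishes on the diagonal. Its first derivatives therefore vanish there. Differentiating along the diagonal gives, at equal arguments,
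$$\langle A,B\rangle=\langle A',B\rangle=\langle A,B'\rangle=0,\qquad\langle A'',B\rangle=-\langle A',B'\rangle=\langle A,B''\rangle\ge0.\tag{6}$$
Call the last quantity the *curvature* of the pair. Where it is positive, (6) shows that $A,A'$ are linearly independent, and so are $B,B'$.

Suppose instead that the curvature vanishes on an interval. There, $\operatorname{span}\{A,A'\}$ and $\operatorname{span}\{B,B'\}$ are orthogonal in $\mathbb R^3$. So on some subinterval $J'$ one of the two curves is zero or has constant direction. By (6), $\langle A(\vartheta),B(\theta)\rangle=0$ on $J'\times J'$.

Fix $(\sigma,\mu)$. We claim that the $m$ pairs $(A_k^{\sigma,\mu},B_k^\sigma)$ cannot all have zero curvature on an interval. Otherwise all $m$ terms vanish on some square $J'\times J'$. On that square, $M_0(\vartheta,\theta)=\langle U(\vartheta),U^\circ(\theta)\rangle$ with $U,U^\circ\in\mathbb S_+^R$.

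Let $E_0$ be the affine hull of the triples $(w_0,f(w_0),U(\vartheta))$ for $\vartheta\in J'$. Define the semialgebraic set
$$G=\{(w,z):(w,z,Y)\in E_0\text{ for some }Y\succeq0\}.$$
For $\theta\in J'$, the identity $w-\theta z-H(\theta)=\langle Y,U^\circ(\theta)\rangle$ extends to $E_0$. Its left side is thus nonnegative on $G$, and it vanishes at the point with $\vartheta=\theta$. So
$$H(\theta)=\min_{(w,z)\in G}(w-\theta z)$$
is semialgebraic on $J'$. This is impossible, because $H'(\theta)=\log((1-\theta)/\theta)$. The claim follows.

For each $(\sigma,\mu)$, the set where some pair has positive curvature is therefore open and dense in $J$. Choose $\vartheta_0$ in all these sets. There are $m+1$ values of $\mu$. So each $\sigma$ has an index $k(\sigma)$ whose pair has positive curvature at $\vartheta_0$ for two different values of $\mu$.

**Step 4: the map $\sigma\mapsto k(\sigma)$ is injective.** Suppose $k(\sigma)=k(\sigma')=k$ with $\sigma\ne\sigma'$. Drop the index $k$, and let $\mu_1\ne\mu_2$ be the two values for $\sigma$. Write $A=A^{\sigma,\mu_1}$.

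By (6), both $B^\sigma$ and $B^{\sigma'}$ are orthogonal to $A$ and $A'$, which are independent near $\vartheta_0$. Both are nonzero at $\vartheta_0$, since each belongs to a pair of positive curvature. So near $\vartheta_0$ we have $B^{\sigma'}=gB^\sigma$ for a scalar $C^2$ function with $g(\vartheta_0)\ne0$. By (6),
$$\langle A,(B^{\sigma'})''\rangle=g\,\langle A,(B^\sigma)''\rangle\ne0\quad\text{at }\vartheta_0,$$
and this quantity is then positive. By Step 2, the nonnegative function
$$\phi_\rho(\theta)=\big\langle A_\rho^{\sigma,\mu_1}(\vartheta_0),B_\rho^{\sigma'}(\theta)\big\rangle$$
satisfies $\phi_\rho''\ge c_0>0$ on a fixed neighborhood of $\vartheta_0$, for all small $\rho$.

By (K2) and nonnegativity, both vectors $A_\rho^{\sigma,\mu_1}(\vartheta_0)$ and $A_\rho^{\sigma,\mu_2}(\vartheta_0)$ are orthogonal to $B^\sigma_\rho(\vartheta_0)$ and to $(B_\rho^\sigma)'(\vartheta_0)$. The latter two vectors are independent for small $\rho$, so the former two are proportional. The ratio stays bounded because both have nonzero limits.

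Now (K3), applied to both rows, gives
$$\phi_\rho(\theta_{\mu_1})=o(\Delta^2),\qquad\phi_\rho(\theta_{\mu_2})=o(\Delta^2).$$
The two points tend to $\vartheta_0$ and are at distance at least $c_1|\Delta|$, for a constant $c_1>0$. By strong convexity, the value of $\phi_\rho$ at their midpoint is at most
$$o(\Delta^2)-c_0c_1^2\Delta^2/8<0.$$
This contradicts $\phi_\rho\ge0$. Hence $k(\cdot)$ is injective, and $m\ge|\Sigma|$. □

### C.7 Proof of Lemma 4

**The instance.** Let $\kappa$ be large, and put $\varepsilon=\widehat\varepsilon=\kappa/4$. Features lie in $\mathbb R^{n-3}\times\mathbb R^3$, at three distant sites. Write $\Lambda=\lambda+\widehat\lambda$ and $\mu=\lambda-\widehat\lambda$. The table lists the samples, together with dual values that depend on $\zeta$.

| Site | Real sample | $s$ | Synthetic sample | $\widehat s$ |
|---|---|---|---|---|
| 1 | $((a_i,\kappa^2e_1),-1)$ | $\widehat\lambda(d_{00}-d_{i0})$ | $((\widehat a_j,\kappa^2e_1),-1)$ | $-\widehat\lambda d_{0j}$ |
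| 2 | $((0,\kappa^2e_2),+1)$ | $0$ | $((0,\kappa^2e_2),+1)$ | $0$ |
| 3 | $((0,\kappa^2e_3),+1)$ | $-\kappa\widehat\lambda$ | $((0,\kappa^2e_3),-1)$ | $0$ |

At site 1, each point with a positive index appears once. The points of index $0$, and those at sites 2 and 3, are repeated so that each has mass $1/4$. The distance between the empirical distributions is at most $\kappa/4+O(1)$, so this is an instance for large $\kappa$.

**Points of the epigraph.** For $\zeta\in Z$, let
$$\beta(\zeta)=(\omega,\ u/\kappa^2,\ \Lambda/\kappa,\ \mu/\kappa).$$
We claim that for large $\kappa$, every real sample $\xi'$, every synthetic sample $\widehat\xi'$ and every $\xi=(x,l)$ satisfy
$$\ell^0_{\beta(\zeta)}(\xi)\le s+\widehat s+\lambda d(\xi,\xi')+\widehat\lambda d(\xi,\widehat\xi')+\tfrac32\eta.\tag{7}$$
All estimates below are uniform on the compact set $Z$.

For large $\kappa$, the difference $\Lambda-\|\beta(\zeta)\|_{q^\star}$ is bounded away from zero. Let $x',\widehat x'$ be the features of the two samples. Average the Lipschitz bounds at these points, with weights $\lambda/\Lambda$ and $\widehat\lambda/\Lambda$. This gives a constant $c_2>0$ such that
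$$\ell^0_\beta(x,l)-\lambda\|x-x'\|-\widehat\lambda\|x-\widehat x'\|\le\max\{\ell^0_\beta(x',l),\ell^0_\beta(\widehat x',l)\}-c_2\big(\|x-x'\|+\|x-\widehat x'\|\big).\tag{8}$$
We check (7) case by case.

- *Different sites.* The right side of (8) is at most $O(\kappa)-c_2\kappa^2$, while $s+\widehat s=O(\kappa)$.
- *Site 2.* The losses at the site are $\mathrm{sp}(-\kappa\Lambda)$ for $l=1$ and $\kappa\Lambda+\mathrm{sp}(-\kappa\Lambda)$ for $l=-1$. The values of $s+\widehat s$ plus the label costs are $0$ and $\kappa\Lambda$.
- *Site 3.* The same holds with $\mu$ in place of $\Lambda$.
- *Site 1, $l=1$.* The right side of (8) is bounded above, and the label cost is $\kappa\Lambda$.
- *Site 1, $l=-1$.* By (8), only points $x$ within a fixed distance of $(0,\kappa^2e_1)$ matter. For these, $\beta^\top x=u+\omega^\top\tilde x+O(1/\kappa)$, where $\tilde x$ consists of the first $n-3$ coordinates. Dropping coordinates does not increase distances. So (7) follows from $S\ge-\eta$ and (1).

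If $\alpha>0$, rescale the finished instance. Multiply its features, label weight and radii by a large factor, and divide $\beta,\lambda,\widehat\lambda$ by that factor. This leaves (7) and the computation below unchanged, and makes $\alpha\|\beta\|_{p^\star}\le\eta/2$.

By Lemma 1, $F(\beta(\zeta))\le v(\zeta)$, where $v(\zeta)$ is (2) plus $2\eta$.

**Valid inequalities.** Fix $(i,j,x,\theta)\in X$, and let $\delta=1/(N\widehat N)$. We define a joint law of a real sample, a synthetic sample, a point $\xi$ and a number $\Theta\in[0,1]$.

At site 1, $\xi$ has label $-1$ and last coordinates $\kappa^2e_1$. In the notation of $S$, put

- mass $\delta$ on each of $(i,j,x,\theta)$ and $(0,0,a_0,0)$;
- mass $1/N-\delta\mathbb 1[i'=i]$ on $(i',0,a_{i'},0)$, for each $i'\ge1$;
- mass $1/\widehat N-\delta\mathbb 1[j'=j]$ on $(0,j',a_0,0)$, for each $j'\ge1$.

These atoms use bounded amounts $C$ and $\widehat C$ of the two budgets.

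At sites 2 and 3, keep the features fixed. Put mass $\pi_2$ at site 2 and mass $\pi_3$ at site 3 on label $-1$, with $\Theta=1$, where
$$\pi_2=\frac18-\frac{C+\widehat C}{2\kappa},\qquad\pi_3=\frac18+\frac{\widehat C-C}{2\kappa}.$$
Put the rest of each site's mass $1/4$ on label $+1$, with $\Theta=0$.

For large $\kappa$ all masses are nonnegative. The sample marginals are correct, and both budgets are used exactly. By (1), with $\xi=(x_\xi,y_\xi)$, the affine function
$$(\beta,v)\mapsto v-\mathbb E\big[-\Theta y_\xi\beta^\top x_\xi+H(\Theta)\big]$$
is nonnegative on the epigraph of $F$. At $(\beta(\zeta),v(\zeta))$ it equals
$$2\eta+\mathbb E\big[s+\widehat s+\lambda d(\xi,\xi')+\widehat\lambda d(\xi,\widehat\xi')+\Theta y_\xi\beta^\top x_\xi-H(\Theta)\big].$$
The integrand is $S$ at the atom $(i,j,x,\theta)$ and zero at every other atom. So the value is $2\eta+\delta S$. Apply Lemma 3 and divide by $\delta$. □

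### C.8 Proof of Proposition 2

For $\sigma'=(i,j,\dots)\in\Sigma$, write $y_l=\rho^l\sigma'_l$ and $\tau=\sum_ly_l$. Expanding the definitions for a fixed row gives
$$w(\sigma')=t+\mu\tau,\qquad z(\sigma')=z_*+\sum_l(b_ly_l-cy_l^2).$$
Here $t=w_0+O(\rho)$, $b_l=\mu/\vartheta+O(\rho)>0$ and $z_*=O(1)$. Implied constants depend only on $n,N,\widehat N,m$.

We fix a small $\rho$, then choose $K$ large, and finally choose $\gamma>0$ small. In both constructions below, the points do not depend on the row, and
$$d_{ij}+d_{00}-d_{i0}-d_{0j}=2\gamma\qquad(i,j\ge1).\tag{9}$$
Put $h=\rho$ if $q=1$, and $h=\sqrt\rho$ if $q=\infty$. For each row set
$$\widehat\lambda=\frac{t-\mu h}{2\gamma},\qquad\lambda=\widehat\lambda+\mu.$$
Since $w_0\ge\log(3/2)$, we have $t-\mu h\ge1/3$. The vector $\omega$ will not depend on $\gamma$, so $\|\omega\|_{q^\star}<\lambda+\widehat\lambda$ once $\gamma$ is small. All row parameters are continuous in $\vartheta$, so $Z$ is compact.

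On $[a_i,\widehat a_j]$, the first three terms of $S$ sum to $t+\mu(\|x-a_i\|-h)$ if $i,j\ge1$. They sum to $\mu\|x-a_i\|\ge0$ if $ij=0$. By Lemma 2 and (1), it suffices to arrange three properties.

- **(a)** For each $\sigma'=(i,j,\dots)$ there is a point $x(\sigma')\in[a_i,\widehat a_j]$, independent of the row, with $\|x(\sigma')-a_i\|=h+\tau$ and $u+\omega^\top x(\sigma')=z(\sigma')$.
- **(b)** If $i,j\ge1$, then $u+\omega^\top x\le f\big(t+\mu(\|x-a_i\|-h)\big)$ on $[a_i,\widehat a_j]$.
- **(c)** If $ij=0$, then $u+\omega^\top x\to-\infty$ as $K\to\infty$, uniformly over $[a_i,\widehat a_j]$, the rows and small $\gamma$.

Indeed, (a) identifies $S$ with $M_\rho$, while (b) and (c) give $S\ge-\eta$.

**The case $q=1$.** Here $L=n-8$. Let $a_0=0$ and $\widehat a_0=\gamma e_1$, with $\gamma\le\rho$. For $i,j\ge1$, define
$$\begin{aligned}
a_i&=(\rho,\ y_1,\ 1-y_1^2,\ -y_1;\ \ 0,\ 0,\ 0;\ \ 0,\dots,0),\\
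\widehat a_j&=(0,\ 0,\ 0,\ 0;\ \ 2y_2-y_2^2,\ y_2^2,\ \rho-y_2;\ \ \rho^3,\dots,\rho^L),\\
x(\sigma')&=(\rho,\ y_1,\ 1-y_1^2,\ 0;\ \ 2y_2-y_2^2,\ y_2^2,\ \rho-y_2;\ \ y_3,\dots,y_L),\\
\omega&=(K,\ b_1,\ c,\ K;\ \ K+\tfrac{b_2}2,\ K+\tfrac{b_2}2-c,\ 2K;\ \ b_3-c\rho^3,\dots,b_L-c\rho^L).
\end{aligned}$$
The supports of $a_i$ and $\widehat a_j$ are disjoint, which gives (9).

The point $x(\sigma')$ is a vertex of $[a_i,\widehat a_j]$ at distance $\rho+\tau$ from $a_i$. Since $y_l^2=\rho^ly_l$ for $l\ge3$,
$$\omega^\top x(\sigma')=3K\rho+c+\sum_l(b_ly_l-cy_l^2).$$
So (a) holds with $u=z_*-c-3K\rho$.

For (b), it suffices to check the vertices, by concavity of $f$. At the vertices $x(\sigma')$, (b) follows from (5). Every other vertex arises from one of these by lowering some of the first seven coordinates.

Lowering one of coordinates 1–3 decreases the left side of (b) and increases the right side. Lowering one of coordinates 4–7 by $e$ decreases the left side by at least $(K-c)e$. It decreases the right side by at most $4\mu e$, because the argument of $f$ stays at least $1/3$. So (b) holds for large $K$.

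For (c), note that $\omega^\top x\le K\rho+O(1)$ if $j=0$, and $\omega^\top x\le2K\rho+O(1)$ if $i=0$. Hence $u+\omega^\top x\le-K\rho+O(1)$.

**The case $q=\infty$.** Here $L=3$. Let $a_0=0$ and $\widehat a_0=-\gamma e_1$, with $\gamma\le h/4$. Put $B=(b_1+b_2)/3$. With $k$ ranging over $[n-8]$, define
$$\begin{aligned}
a_i&=\big(-h;\ \ y_1-\tfrac h2,\ -y_1^2-\tfrac h2;\ \ 0,\ 0;\ \ (-2y_1)_k\big),\\
\widehat a_j&=\big(h;\ \ 0,\ 0;\ \ -y_2-\tfrac h2,\ -y_2^2-\tfrac h2;\ \ (2y_2+2\rho^3k)_k\big),\\
\omega&=\big(0;\ \ K+b_1-B,\ c;\ \ K-b_2+B,\ c;\ \ (g_k)_k\big).
\end{aligned}$$
To define $g_k$, let $\Gamma$ be the piecewise linear interpolant of $b_3y-cy^2$ at the nodes $\rho^3k$. Extend it with slope $B+K$ to the left and slope $B-K$ to the right. For large $K$ it is concave. Let $g_k$ be half its drop in slope at node $k$. Then
$$g_k\ge0,\qquad\sum_kg_k=K,\qquad\Gamma(y)=\text{const}+By-\sum_kg_k|y-\rho^3k|.$$
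In particular, $\omega\ge0$ for large $K$.

The first coordinate determines all the distances. We get $d_{ij}=2h$, $d_{i0}=h-\gamma$, $d_{0j}=h$ and $d_{00}=\gamma$, which gives (9).

Let $x\in[a_i,\widehat a_j]$ with $\|x-a_i\|=h+\delta$, so that $|\delta|\le h$. Coordinatewise,
$$x\le\overline x(h+\delta)=h+\min\{a_i+\delta,\ \widehat a_j-\delta\}.$$
Bound the minimum by its first term in coordinates 2–3, and by its second term in coordinates 4–5. In the last block, coordinate $k$ of $\overline x(h+\delta)$ equals
$$h+y_2-y_1+\rho^3k-|\delta-y_1-y_2-\rho^3k|.$$
Sum these bounds with the weights $\omega$, and use $3B=b_1+b_2$. For a suitable $u$, depending only on the row and on $K$, we obtain
$$u+\omega^\top x\le z_*+b_1y_1-cy_1^2+b_2y_2-cy_2^2+\Gamma(\delta-y_1-y_2).\tag{10}$$
When $\delta=O(\rho)$, the chosen terms attain the minima, because $h=\sqrt\rho$. So $x(\sigma')=\overline x(h+\tau)$ gives equality in (10). This proves (a).

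For (b), compare the right side of (10) with $f(t+\mu\delta)$. At the nodes, the required inequality follows from (5). Between nodes, it follows from concavity of $f$. To the left of the nodes, the slope $B+K$ exceeds $4\mu\ge\mu f'$. To the right, the slope $B-K$ is negative while $f$ increases. This proves (b).

For (c), let $ij=0$, so that $d_{ij}\le h$. On $[a_i,\widehat a_j]$ we have $x\le(a_i+\widehat a_j+d_{ij})/2$ coordinatewise. Thus every coordinate but the first is at most $h/2+O(\rho)$.

At any point $x(\sigma')$, coordinates 2–5 equal $h/2+O(\rho)$ and those of the last block equal $h+O(\rho)$. Since $\|\omega\|_1=3K+O(1)$, comparison with $x(\sigma')$ gives
$$u+\omega^\top x\le O(1)-Kh/2+O(K\rho)\le O(1)-Kh/4$$
for small $\rho$. This proves (c). □

### C.9 Proof of Theorem 3

Take $\Sigma$ as in Proposition 2. By that proposition and Lemma 4, $M_\rho+\eta$ has an $(R+2m+1,m)$-factorization for all small $\rho$ and all $\eta>0$. Proposition 1 gives $m\ge|\Sigma|$. This number is $(n-8)N\widehat N/16$ for $q=\infty$ and $2^{n-14}N\widehat N$ for $q=1$. □
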